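# Universality of the single-customer polytope in time-dependent routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breakpoint formulations for time-dependent routing attach a binary variable and a time variable to each linear piece of each travel time function. At a customer, the time-dependent flow inequalities (TDFI) describe exactly how the binary variables of entering and leaving pieces can be combined. We ask what must be added when the time variables are kept. The resulting convex hull depends only on two families of intervals. We prove that for every rational polytope $Q$ there are two families whose hull has a normal cone isomorphic to the cone over $Q$. Testing membership in the hull is P-complete and is equivalent to general linear programming under strongly polynomial reductions, even for points that satisfy all the TDFI. When the number of neighbours is unrestricted, all these hulls occur as faces at actual customers, either with three speed periods and no time windows, or with constant speeds and time windows. Each of their facets is also the objective function of a profitable tour instance with time windows and arbitrarily mild congestion.

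**Keywords:** Time-Dependent Travel Times; Profitable Tour Problem; Convex Hull; Separation; Universality

## 1 Introduction and literature review

The time needed to cross a city depends on the hour of the day, and routing models increasingly take this into account (see Gendreau et al. (2015) for a survey). Most of them follow Ichoua et al. (2003), who let the speed on each arc be constant within each of several periods. Travel times are then piecewise linear functions of the departure time.

Some exact algorithms handle these functions by dynamic programming, as in Lera-Romero et al. (2022) and Soulignac (2026). Others write them into a mixed integer linear program. The travel time breakpoint formulation (TTBF) of Sun et al. (2018), also studied by Montero et al. (2017), has a binary variable and a time variable for every linear piece of every arc. Lera-Romero & Miranda-Bront (2021) compress it into the formulation CTTBF and strengthen it with the time-dependent flow inequalities (TDFI) and cut set inequalities (TDCSI). The TDFI require flow that reaches a customer during some intervals to leave during intervals that overlap them. They have coefficients $0,\pm1$ and are separated by a quadratic dynamic program. Related inequalities on time buckets appear in Dash et al. (2012).

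These cuts involve only the binary variables. The time variables, which measure the duration of the route, are linked at each customer only through their totals. This raises a question that, as far as we know, has not been studied: *what is the counterpart of the TDFI for the binary and time variables together?* A simple answer seems plausible, since a visit consists only of an arrival interval, a departure interval and a common point.

Work on nearby sets encourages this expectation. The hull of a single disjunction in dimension one or two has an explicit description (Qu & Lee, 2024), and Balas (1998) gives an extended formulation for any disjunction of polytopes. Marcucci et al. (2024) use vertex-by-vertex relaxations similar to TTBF for graphs of convex sets. The closest set we know is that of Davarnia et al. (2019), who match the capacitated arcs entering a node with leaving arcs that carry the same flow. They obtain an extended formulation, a cut-generating linear program and an efficiently separable family of facets. In our setting the shared quantity ranges over an arbitrary interval on each arc.

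Our answer belongs instead with the universality theorems. Billera & Sarangarajan (1996) find every 0/1 polytope as a face of an asymmetric traveling salesman polytope. Itai (1978), De Loera & Onn (2006) and Průša & Werner (2015) encode arbitrary linear programs in two-commodity flows, three-way transportation problems and the local marginal polytope, respectively. We borrow from these works the idea of first splitting a linear system into three-term relations. Expressing such relations by incidences of lines goes back to von Staudt and underlies the theorem of Mnëv (1988). The new difficulty is that we cannot choose which elements interact. Everything lies on one time axis, and every arrival interval interacts with every departure interval that it meets.

### 1.1 Our contributions

First, we prove that every rational polytope is the base of a normal cone of the hull defined by two suitable families of intervals (Proposition 6). The facet coefficients therefore encode the vertices of arbitrary linear programs. Second, we show that membership in this hull is as hard as linear programming, with only a polynomial loss in tolerance, even when all the TDFI hold (Propositions 7 and 8). A strongly polynomial exact separation routine, like the one available for the TDFI, would solve every linear program in strongly polynomial time. Third, we show that these hulls occur as faces at customers with sufficiently many neighbours, and that each of their facets is the objective of a profitable tour instance with time windows (Propositions 2 and 3).

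Section 2 fixes the problem and the notation, and Section 3 introduces the customer polytope. Section 4 contains the main results, and Section 5 discusses their limits. The proofs concerning separation are in Appendix A.

## 2 Problem definition

A vehicle travels along an elementary path from $v_s$ to $v_e$ in a digraph. The horizon $[0,T]$ is divided into speed periods, and each arc has a length and a positive speed for each period. Customers have profits and possibly time windows. The time-dependent profitable tour problem (TDPTP) asks for a path and a starting time that minimize the duration minus the collected profit.

The travel time of arc $ij$ is piecewise linear. On its $m$-th *piece* it equals $\theta_{ij}^m t+\eta_{ij}^m$, for departure times $t$ in a closed interval. Pieces are trimmed to the time windows and the horizon. As in Lera-Romero & Miranda-Bront (2021, Section 2.1), waiting for a window to open is counted as travel time, so that some optimal route has no further waiting.

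### 2.1 Notation

In TTBF, the binary variable $x_{ij}^m$ selects a piece. The variable $t_{ij}^m$ is the departure time if that piece is selected, and zero otherwise. CTTBF replaces the time variables of the constant pieces of each arc by their sum.

Fix a customer $k$. Let $\mathcal I$ and $\mathcal O$ be the sets of pieces entering and leaving $k$, and let $\Delta=|\mathcal I|+|\mathcal O|$.

- For $a=ikm\in\mathcal I$, let $I_a$ be the interval of arrival times at $k$. Put $x_a=x_{ik}^m$ and $s_a=(1+\theta_{ik}^m)t_{ik}^m+\eta_{ik}^m x_{ik}^m$.
- For $b=kjm\in\mathcal O$, let $J_b$ be the interval of departure times from $k$. Put $x_b=x_{kj}^m$ and $s_b=t_{kj}^m$.

This change of variables is invertible when $\theta_{ik}^m>-1$, which holds in all our constructions. We write $z=(x,s)$. For a polytope $Q$ we let $\operatorname{cone}(Q)=\{0\}\cup\{(\lambda,\lambda q):\lambda>0,\ q\in Q\}$.

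## 3 ILP formulations

### 3.1 The customer polytope

A *passage* is a triple $(a,b,t)$ with $a\in\mathcal I$, $b\in\mathcal O$ and $t\in I_a\cap J_b$. Its incidence vector has $x_a=x_b=1$, $s_a=s_b=t$, and zeros elsewhere. The *customer polytope* $\mathcal P$ is the convex hull of these vectors. This definition makes sense for any two finite families of compact intervals.

If $k$ may be skipped, the hull becomes a pyramid over $\mathcal P$. If waiting at $k$ is allowed, $\mathcal P$ is the face on which the waiting time is zero.

For a visited customer and no waiting, the formulation and the TDFI impose

$$\sum_{a\in\mathcal I}x_a=\sum_{b\in\mathcal O}x_b=1,\qquad x\ge0, \tag{1}$$

$$\sum_{a\in\mathcal I}s_a=\sum_{b\in\mathcal O}s_b, \tag{2}$$

$$s_a\in x_aI_a\quad(a\in\mathcal I),\qquad s_b\in x_bJ_b\quad(b\in\mathcal O), \tag{3}$$

$$\sum_{a\in F}x_a\le\sum_{b\in\hat\delta^+(F)}x_b\qquad(F\subseteq\mathcal I), \tag{4}$$

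where $\hat\delta^+(F)$ is the set of pieces $b$ such that $J_b$ meets some $I_a$ with $a\in F$. We record two consequences of standard results.

**Proposition 1.** *The projection of $\mathcal P$ onto $x$ is described by (1) and (4). The polytope $\mathcal P$ has an extended formulation with $O(\Delta^2)$ variables.*

*Proof.* A vector $x$ satisfying (1) lies in the projection exactly when the supplies $x_a$ can be sent to the demands $x_b$ along pairs of intersecting intervals. By the supply–demand theorem (Gale, 1957), this is equivalent to (4). For the second claim, use one convex multiplier for each intersecting pair $(a,b)$ and each endpoint of $I_a\cap J_b$. □

The TDFI thus settle the question for the binary variables, but they do not describe $\mathcal P$. Take $I_{a_1}=J_{b_1}=[0,1]$ and $I_{a_2}=J_{b_2}=[1,2]$. Every passage satisfies $s_{a_2}-x_{a_2}=s_{b_2}-x_{b_2}$, because both sides equal $\max(t-1,0)$. The point with $x\equiv\frac12$, $s_{a_1}=0$, $s_{a_2}=1$ and $s_{b_1}=s_{b_2}=\frac12$ violates this equation, although it satisfies (1)–(4).

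### 3.2 Realizing arbitrary intervals

Let two families of intervals of positive length be given. An increasing affine change of time transforms $\mathcal P$ by a linear isomorphism, so here we may assume that all the intervals lie in $[\frac54,\frac74]$.

The *star network* has customers $k$, $i_a$ for $a\in\mathcal I$, and $j_b$ for $b\in\mathcal O$. Its routes are $v_s\to i_a\to k\to j_b\to v_e$, and the arcs at the depots have length zero. The horizon is $[0,3]$, with speed periods $[0,1]$, $[1,2]$ and $[2,3]$.

An instance on this network *realizes* the families if each arc $i_ak$ has a piece with arrival interval $I_a$ and each arc $kj_b$ has a piece with departure interval $J_b$. Then $\mathcal P$ is the face of the polytope of $k$ on which all other pieces are unused. Since this face uses one piece per arc, it is the same for TTBF and CTTBF.

**Proposition 2.** *Any two families of intervals of positive length are realized, up to an affine change of time, by an instance with three speed periods and no time windows.*

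*Proof.* If $I_a=[t_1,t_2]$, give arc $i_ak$ length $t_2-1$, speed $t_2-t_1$ in the first period, and speed $1$ afterwards. A departure at $u\in[0,1]$ arrives at $t_1+(t_2-t_1)u$, and later departures have constant travel time.

If $J_b=[t_1,t_2]$, give arc $kj_b$ length $2-t_1$, speed $1$ in the first two periods, and speed $t_2-t_1$ in the third. A departure at $t\in J_b$ arrives at $2+(t-t_1)/(t_2-t_1)$. Earlier departures have constant travel time, and later ones exceed the horizon. □

## 4 Polyhedral study

### 4.1 Valid inequalities and objective functions

Let $\ell$ assign an affine function $\ell_c(t)=\alpha_c+\beta_ct$ to each piece $c$, and put

$$\langle\ell,z\rangle=\sum_{b\in\mathcal O}(\alpha_bx_b+\beta_bs_b)-\sum_{a\in\mathcal I}(\alpha_ax_a+\beta_as_a).$$

Using $\sum_a x_a=1$, every linear inequality can be written as $\langle\ell,z\rangle\ge0$. Its slack at a passage $(a,b,t)$ is $\ell_b(t)-\ell_a(t)$. Hence $\ell$ is *valid* for $\mathcal P$ if and only if

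$$\ell_a\le\ell_b\ \text{ on } I_a\cap J_b\qquad\text{for all } a\in\mathcal I,\ b\in\mathcal O. \tag{5}$$

We call $\ell$ *trivial* if all its functions coincide. The trivial assignments are the combinations of flow conservation and (2). The *normal cone* $\mathcal N(\bar z)$ at $\bar z\in\mathcal P$ is the cone of valid $\ell$ with $\langle\ell,\bar z\rangle=0$, taken modulo the trivial ones.

One might hope that the special objective of the TDPTP makes most facets irrelevant. The next result rules this out.

**Proposition 3.** *Consider two families of intervals of positive length, and a valid $\ell$ that is tight at some passage. For every sufficiently small $\xi>0$, the families are realized by a TDPTP instance with time windows and speeds $1+O(\xi)$ whose optimal value is $0$ and whose objective equals $\xi\langle\ell,z\rangle$ on the solutions of (1)–(3). For $\ell=0$, all speeds equal $1$.*

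*Proof.* Put $L_c(t)=t+\xi\ell_c(t)$, and let $\kappa_c=1+\xi\beta_c>0$ be its slope. In the star network, give every arc incident to $k$ length $1$. Arc $i_ak$ has speed $1/\kappa_a$ in the first period, arc $kj_b$ has speed $1/\kappa_b$ in the third, and all other speeds are $1$. The passage $(a,b,t)$ then leaves $i_a$ and reaches $j_b$ at the times

$$\operatorname{dep}_a(t)=1-\kappa_a(2-t)\in(0,1),\qquad \operatorname{arr}_b(t)=2+\kappa_b(t-1)\in(2,3).$$

Give $i_a$ the window $\operatorname{dep}_a(I_a)$ and $j_b$ the window $\operatorname{arr}_b(J_b)$. This realizes the families, since departures from $k$ before $J_b$ lead to waiting at $j_b$ and belong to another piece.

The functions $L_a-\operatorname{dep}_a$ and $\operatorname{arr}_b-L_b$ are constants close to $1$. Take them as the profits of $i_a$ and $j_b$, and give $k$ profit $0$. The objective is then $\langle L,z\rangle$, which equals $\xi\langle\ell,z\rangle$ by (2). In particular, a tight passage has value $0$.

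Any feasible route, with or without waiting, serves $i_a$ at $\operatorname{dep}_a(t)$ and $j_b$ at $\operatorname{arr}_b(t')$ for some $t\in I_a$ and $t'\in J_b$ with $t\le t'$. Its value is at least $L_b(t')-L_a(t)$. There are two cases.

- If $I_a$ meets $J_b$, the three intervals $I_a$, $J_b$ and $[t,t']$ meet pairwise, so they share a point $t''$. Then $L_a(t)\le L_a(t'')\le L_b(t'')\le L_b(t')$.
- Otherwise $t'-t$ is at least the distance between $I_a$ and $J_b$, so $L_b(t')>L_a(t)$ for small $\xi$.

Thus the optimal value is $0$. □

**Remark 1.** In these instances, a point satisfying (1)–(4) extends along the depot arcs to a solution of the LP relaxation. By Proposition 1, its binary part is a convex combination of routes without waiting, so it also satisfies the TDCSI and the subtour elimination constraints. If it violates $\ell$, its objective value is negative. A relaxation that retains any such point therefore has a gap.

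### 4.2 Averaging systems

We say that a rational $m\times d$ matrix $M$ is in *normal form* if its first row is all ones and its entries lie in $[\frac12,\frac32]$. Put

$$Q(M)=\{q\in\mathbb R^d: q\ge0,\ Mq=\mathbf 1\}.$$

**Remark 2.** Let $Y=\{y\ge0:By=c\}$, where $B$ is $m'\times d'$ and the data are integers of absolute value at most $K\ge1$. By Cramer's rule, every vertex of $Y$ satisfies $\mathbf 1^{\mathsf T}y\le\Lambda:=d'\,m'!\,K^{m'}$. Let $M$ consist of the row $\mathbf 1^{\mathsf T}$ and, for each row $B_p$ of $B$, the row

$$\mathbf 1^{\mathsf T}+\frac1{4K}\Big((B_p,0)-\frac{c_p}{\Lambda}\mathbf 1^{\mathsf T}\Big).$$

Then $M$ is in normal form and $4K\Lambda M$ is integral. The map $y\mapsto(y,\Lambda-\mathbf 1^{\mathsf T}y)/\Lambda$ sends $Y\cap\{\mathbf 1^{\mathsf T}y\le\Lambda\}$ bijectively onto $Q(M)$. Hence $Q(M)$ is empty exactly when $Y$ is, and it is affinely isomorphic to $Y$ when $Y$ is bounded. In particular, every rational polytope is affinely isomorphic to some $Q(M)$.

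An *averaging system* has variables $v_0,\dots,v_n$, the normalization $v_0=0$, $v_n=1$, and $R\ge1$ *gates*. Each gate has one of the forms

$$v_j=(1-\lambda)v_i+\lambda v_l\qquad\text{or}\qquad v_j\ge(1-\lambda)v_i+\lambda v_l,$$

with $i<j<l$ and rational $\lambda$. For rational $\gamma>0$, the system is *$\gamma$-separated* if every gate has $\gamma\le\lambda\le1-\gamma$ and every solution satisfies $v_h-v_{h-1}\ge\gamma$ for $h=1,\dots,n$. The variables thus have the same order in all solutions, which will let us arrange them along one time axis.

**Proposition 4.** *Let $M$ be in normal form, and put $U=m+2d+2$, $W=3dU$ and $\pi_j=m+2j$. There is a $\frac1{4WU}$-separated averaging system with $n,R=O(md)$ whose solution set is affinely isomorphic to $Q(M)$. The solution corresponding to $q$ has the numbers $(\pi_j+q_j)/U$ in $d$ fixed coordinates.*

*Proof.* Denote $Uv_0,\dots,Uv_n$, in this order, by

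$$0,\quad w_{10},\dots,w_{1d},\quad\dots,\quad w_{m0},\dots,w_{md},\quad u_1,\dots,u_d,\quad U.$$

Put $W_{pj}=W+\sum_{i\le j}M_{pi}\in[W,2W]$ and $\zeta_p=\big(Wp+\sum_jM_{pj}\pi_j+1\big)/W_{pd}$. For $p=1,\dots,m$ and $j=1,\dots,d$, impose

$$u_j\ge\pi_j,\qquad w_{p0}=p,\qquad w_{pd}=\zeta_p, \tag{6}$$

$$W_{pj}w_{pj}=W_{p,j-1}w_{p,j-1}+M_{pj}u_j. \tag{7}$$

Equation (7) is a gate with $\lambda=M_{pj}/W_{pj}\in[\frac1{4W},\frac12]$. We also have

$$\zeta_p-p=\Big(\sum_jM_{pj}(\pi_j-p)+1\Big)\Big/W_{pd}\in[0,\tfrac12].$$

Each condition in (6) therefore compares a variable with a constant in $[1,U-1]$. It is a gate with outer variables $v_0,v_n$ and $\lambda\in[\frac1U,1-\frac1U]$.

Put $q_j=u_j-\pi_j$. The equations $w_{p0}=p$ and (7) are equivalent to

$$W_{pj}w_{pj}=Wp+\sum_{i\le j}M_{pi}u_i\qquad(j=0,\dots,d),$$

so they express $w$ as an affine function of $q$. The remaining conditions then read $q\ge0$ and $Mq=\mathbf 1$. This gives the isomorphism.

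It remains to check the separation. On $Q(M)$ we have $0\le q_j\le1$. Hence $u_1\ge m+2$, and consecutive terms of $u_1,\dots,u_d,U$ increase by at least $1$. Moreover,

$$0\le w_{pj}-p=\frac{\sum_{i\le j}M_{pi}(u_i-p)}{W_{pj}}\le\frac{3dU}{2W}=\frac12,$$

and therefore

$$w_{pj}-w_{p,j-1}=\frac{M_{pj}(u_j-w_{p,j-1})}{W_{pj}}\ge\frac1{4W}.$$

All other consecutive differences are at least $\frac12$. Dividing by $U$ completes the proof. □

### 4.3 Universality

By (5), a valid inequality is a drawing of segments in the plane in which entering segments lie below leaving segments wherever their time intervals overlap. We would like to represent each variable $v_h$ by a long segment of slope $v_h$, and each gate by a segment that touches three of them. The obstacle is that a long entering segment shields everything below it from the leaving segments, and a long leaving segment does the same above.

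We therefore represent each variable by a chain of overlapping segments that are alternately entering and leaving. Tightness on the overlaps forces the chain to be straight. For each gate, the chains switch from leaving to entering one at a time, from the lowest to the highest. One additional entering segment can then rise through them and touch exactly the chains that we choose.

**Proposition 5.** *Let $V$ be the solution set of a $\gamma$-separated averaging system. There are $\Delta=R(2n+3)$ rational intervals of positive length in $[0,1]$ and a point $\bar z\in\mathcal P$ such that $\mathcal N(\bar z)$ is linearly isomorphic to $\operatorname{cone}(V)$.*

*Proof.* Put $\varepsilon=\gamma/n$ and $S=4R+3$. We specify a time $t\in(0,1]$ by its *position* $\sigma=S-1/t$, which increases with $t$. The identity

$$\frac{\alpha+\beta t}{t}=\beta+\alpha(S-\sigma) \tag{8}$$

shows that division by $t$ is a linear bijection from affine functions of $t$ to affine functions of $\sigma$. It preserves pointwise inequalities and turns $t\mapsto vt$ into the constant $v$.

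*Intervals.* Let gate $r\in\{1,\dots,R\}$ have data $(i,j,l,\lambda)$. For each *level* $h=0,\dots,n$, define the positions

$$o_{rh}=4r-1-h\varepsilon,\qquad
e_{rh}=\begin{cases}4r+(h-i)\varepsilon, & h<j,\\ 4r+\lambda+(h-j)\varepsilon, & j\le h<l,\\ 4r+1+(h-l)\varepsilon, & h\ge l.\end{cases}$$

In particular, $e_{ri}=4r$, $e_{rj}=4r+\lambda$ and $e_{rl}=4r+1$. Since $n\varepsilon\le\min(\lambda,1-\lambda)\le\frac12$, we have

$$o_{1n}<\dots<o_{10}<e_{10}<\dots<e_{1n}<o_{2n}<\dots<e_{Rn}, \tag{9}$$

with consecutive differences at least $\varepsilon$. All these positions lie in $[\frac52,4R+\frac32]$. Create the following pieces, whose intervals are given by positions:

- a leaving piece $b_{rh}$ on $[o_{rh},e_{rh}]$, except that $b_{1n}$ starts at time $0$;
- an entering piece $a_{rh}$ on $[e_{r-1,h}-\frac\varepsilon2,\ o_{rh}+\frac\varepsilon2]$, except that each $a_{1h}$ starts at time $0$;
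- an entering piece $a_r^*$ on $[e_{ri}-\frac\varepsilon2,\ e_{rl}]$.

These intervals have two properties.

(A) *If $a_{rh}$ meets $b_{r'h'}$, then $h\le h'$.* Indeed, suppose that $h'<h$, so that $b_{r'h'}\ne b_{1n}$. If $r'\ge r$, then $b_{r'h'}$ starts no earlier than $o_{rh}+\varepsilon$. If $r'<r$, it ends no later than $e_{r-1,h}-\varepsilon$.

(B) *The piece $a_r^*$ meets exactly the leaving pieces $b_{rh}$ with $h\ge i$, and the intersection ends at $e_{r,\min(h,l)}$.* This follows directly from (9).

*The point.* Let $\Gamma$ consist of the following passages:

- (C1) $(a_{rh},b_{rh})$ at position $o_{rh}+\frac\varepsilon4$ for all $r,h$, and $(a_{r+1,h},b_{rh})$ at position $e_{rh}-\frac\varepsilon4$ for all $r<R$ and all $h$;
- (C2) $(a_{1h},b_{1n})$ at time $0$ for all $h$;
- (C3) $(a_r^*,b_{rh})$ at position $e_{rh}$ for $h\in\{i,l\}$, and also for $h=j$ if gate $r$ is an equation.

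Let $\bar z$ be the average of their incidence vectors. A valid $\ell$ is tight at $\bar z$ exactly when it is tight at every passage of $\Gamma$.

*From inequalities to solutions.* Let $\ell$ be valid and tight on $\Gamma$. Subtract a trivial assignment so that $\ell_{a_{10}}=0$.

At a passage of type (C1), the affine function $\ell_b-\ell_a$ is nonnegative on an interval and vanishes at an interior point, so it is identically zero. Hence all the pieces $a_{1h},b_{1h},a_{2h},\dots,b_{Rh}$ of level $h$ carry the same function. By (C2), the functions of all levels agree at time $0$. The function of level $h$ is therefore $t\mapsto v_ht$ for some number $v_h$, and $v_0=0$. The pieces $a_{1h}$ and $b_{1,h+1}$ meet at position $o_{1,h+1}$, so (5) gives

$$0=v_0\le v_1\le\dots\le v_n. \tag{10}$$

Let $\varphi_r(\sigma)=\ell_{a_r^*}(t)/t$, which is affine by (8). By (C3), $\varphi_r(4r)=v_i$ and $\varphi_r(4r+1)=v_l$. Thus

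$$\varphi_r(\sigma)=v_i+(\sigma-4r)(v_l-v_i). \tag{11}$$

Condition (5) for $a_r^*$ and $b_{rj}$ at position $4r+\lambda$ now reads $v_j\ge(1-\lambda)v_i+\lambda v_l$. By (C3), equality holds if the gate is an equation.

We have shown that $\ell$ is determined linearly by $v$, and that $v$ satisfies every gate. By (10), either $v=0$, or $v_n>0$ and $v/v_n\in V$.

*From solutions to inequalities.* Let $v\in V$. Assign $t\mapsto v_ht$ to every piece of level $h$, and define $\ell_{a_r^*}$ by (8) and (11). This assignment is tight on $\Gamma$. By (A) and the monotonicity of $v$, it satisfies (5) for all the pieces $a_{rh}$.

Now consider $a_r^*$. The slope of $\varphi_r$ lies in $(0,1]$. By (B), it suffices to prove $\varphi_r(e_{r,\min(h,l)})\le v_h$ for $h\ge i$. For $h\ge l$, the left-hand side is $v_l\le v_h$. For $i\le h<l$, let $g$ be the largest element of $\{i,j\}$ that does not exceed $h$. Then $\varphi_r(e_{rg})\le v_g$ by (11) and the gate, and $e_{rh}=e_{rg}+(h-g)\varepsilon$. Since the system is $\gamma$-separated,

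$$\varphi_r(e_{rh})\le v_g+(h-g)\varepsilon\le v_g+(h-g)\gamma\le v_h.$$

So $\ell$ is valid, and $\ell\mapsto(v_n,v)$ is the required isomorphism. □

We can now state the main result.

**Proposition 6 (Universality).** *For every nonempty rational polytope $Q$, there are two families of rational intervals of positive length and a point $\bar z\in\mathcal P$ such that $\mathcal N(\bar z)$ is linearly isomorphic to $\operatorname{cone}(Q)$. The facets of $\mathcal P$ through $\bar z$ correspond bijectively to the vertices of $Q$.*

*If $Q=Q(M)$ with $M$ in normal form, then $\Delta=O(m^2d^2)$. In this case the facet corresponding to a vertex $q$, normalized by $\ell_{a_{10}}=0$ and $\beta_{a_{1n}}=1$, has the slopes $\beta=(\pi_j+q_j)/U$, $j=1,\dots,d$, on $d$ fixed pieces.*

*Proof.* Remark 2 and Propositions 4 and 5 give the isomorphism, the size and the slopes. The cone $\mathcal N(\bar z)$ contains no line, so the only assignments that vanish on all of $\mathcal P$ are the trivial ones. Its extreme rays are therefore the facets through $\bar z$. The extreme rays of $\operatorname{cone}(Q)$ correspond to the vertices of $Q$. □

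### 4.4 Separation

An exact separation routine must in particular decide membership in $\mathcal P$. We obtain hard instances by changing just two time variables of the point $\bar z$. The violation is only polynomially smaller than the tolerance with which the original linear system is to be solved.

**Proposition 7.** *There is an absolute constant $\kappa$ with the following property. Given an $m\times d$ matrix $M$ in normal form and a rational $\mu\in(0,1]$, one can compute two families of intervals and a point $z^*$, using $(m+d)^{O(1)}$ arithmetic operations, such that:*

1. *$z^*$ satisfies (1)–(4);*
2. *if $Q(M)\neq\varnothing$, then $\|z^*-z\|_1\ge\mu(m+d)^{-\kappa}$ for all $z\in\mathcal P$;*
3. *if no $q$ satisfies both $q\ge-\mu\mathbf 1$ and $\|Mq-\mathbf 1\|_\infty\le\mu$, then $z^*\in\mathcal P$.*

Following Grötschel et al. (1988), an algorithm is *strongly polynomial* if it uses polynomial space and a number of arithmetic operations that is polynomial in the number of input entries.

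**Proposition 8.** *Deciding whether a rational point belongs to $\mathcal P$, with the intervals as part of the input, is P-complete under logarithmic-space reductions. It has a strongly polynomial algorithm if and only if linear programming does.*

*Both statements remain true for points satisfying (1)–(4) at a customer of unrestricted degree in TTBF or CTTBF. This holds for instances with three speed periods and no time windows, and also for instances with constant speeds and time windows.*

Both propositions are proved in Appendix A.

## 5 Conclusions

At one customer, the hull of the binary variables is given by the TDFI and can be separated in quadratic time. Once the time variables are included, the hull can encode any rational polytope, and membership is equivalent to linear programming. Separation is still possible in polynomial time through Proposition 1. However, a strongly polynomial routine for it would also be a strongly polynomial algorithm for linear programming.

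Our constructions use customers with many neighbours, and those without time windows also use long arcs and large speed changes. We do not settle the case of bounded degree. Nor do we settle the case without time windows in which every travel time is shorter than every speed period. Finally, the results concern the worst case, and we report no experiments. Simple members of the family (5), such as the equation in Section 3.1, may well be useful as cuts in practice.

## A Separation proofs

### A.1 Proof of Proposition 7

Apply Propositions 4 and 5 to $M$, and put $\nu=m+d\ge2$ and $\omega=\varepsilon/(4S^2)$. The quantities $n$, $R$, $S$, $U$, $W$, $|\Gamma|$ and $1/\omega$ are all at most $\nu^{O(1)}$.

Nonnegative positions correspond to times $t\ge1/S$, and $dt/d\sigma=t^2$. Hence, if a passage of type (C1) occurs at time $t_0$, both of its intervals contain $[t_0-\omega,t_0+\omega]$.

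Let $\delta=\mu\nu^{-\kappa'}$, where $\kappa'$ is a sufficiently large absolute integer constant. Obtain $z^*$ from $\bar z$ by adding $\delta$ to $s_{a_{1n}}$ and subtracting $\delta$ from $s_{a_{10}}$. For every $\ell$,

$$\langle\ell,z^*\rangle=\langle\ell,\bar z\rangle-\delta\,(\beta_{a_{1n}}-\beta_{a_{10}}). \tag{12}$$

*Part 1.* Constraints (1), (2) and (4) are unaffected by the change. For each of the two modified pieces, the change amounts to moving its time in one passage of type (C1) by $|\Gamma|\delta$. For large $\kappa'$ this is at most $\omega$, so (3) still holds.

*Part 2.* A point of $Q(M)$ gives a solution $v\in V$, and hence a valid $\ell$ that is tight at $\bar z$. By (12), $\langle\ell,z^*\rangle=-\delta$. The functions of $\ell$ are $v_ht$ and

$$\ell_{a_r^*}(t)=\big(v_i+(S-4r)(v_l-v_i)\big)t-(v_l-v_i).$$

All their coefficients are at most $S$ in absolute value. The distance from $z^*$ to $\mathcal P$ is therefore at least $\delta/S$, which is at least $\mu\nu^{-\kappa}$ for a suitable $\kappa$.

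*Part 3.* Since $z^*$ satisfies (1), it suffices to prove $\langle\ell,z^*\rangle\ge0$ for every valid $\ell$. Trivial assignments vanish at $z^*$, so we may assume $\ell_{a_{10}}=0$. Put $v_h=\beta_{a_{1h}}$ and $\rho=\langle\ell,\bar z\rangle\ge0$. By (12), we must show $\delta v_n\le\rho$, and we may assume $v_n>0$.

We repeat the first half of the argument of Proposition 5, keeping track of errors. Write $X\approx Y$ if $|X-Y|\le\nu^{O(1)}\rho$, with an absolute constant in the exponent. The slack of each passage of $\Gamma$ lies in $[0,|\Gamma|\rho]$.

At a passage of type (C1) with time $t_0$, the function $\ell_b-\ell_a$ is nonnegative on $[t_0-\omega,t_0+\omega]$. Its slope is thus at most $|\Gamma|\rho/\omega$ in absolute value, and $\ell_b\approx\ell_a$ throughout $[0,1]$. Adding these errors along the $2R$ pieces of a level and using (C2), we obtain

$$\ell_c(t)\approx v_ht\qquad\text{for every piece $c$ of level $h$ and every } t\in[0,1].$$

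Dividing by $t\ge1/S$, the passages (C3) give $\varphi_r(4r)\approx v_i$ and $\varphi_r(4r+1)\approx v_l$. Hence $\varphi_r(4r+\lambda)\approx(1-\lambda)v_i+\lambda v_l$. Condition (5) at position $e_{rj}$, together with (C3) for equations, shows that $v$ satisfies every gate up to an error of $\nu^{O(1)}\rho$.

Name the intermediate coordinates of $Uv$ as in Proposition 4. Up to errors of the same order, (7) holds, and so do

$$u_j\ge\pi_jv_n,\qquad w_{p0}=p\,v_n,\qquad w_{pd}=\zeta_pv_n.$$

Put $q_j=u_j-\pi_jv_n$, and sum (7) over $j$. For an absolute constant $C$ that does not depend on $\kappa'$, we get

$$q\ge-\nu^C\rho\,\mathbf 1,\qquad\|Mq-v_n\mathbf 1\|_\infty\le\nu^C\rho.$$

The hypothesis, applied to $q/v_n$, yields $\nu^C\rho/v_n>\mu$. Taking $\kappa'\ge C$ gives $\delta v_n\le\rho$. □

### A.2 Proof of Proposition 8

By Proposition 1, membership in $\mathcal P$, or in its linear image in the variables of CTTBF, is a linear feasibility problem with $O(\Delta^2)$ variables. It therefore lies in P, and it has a strongly polynomial algorithm if linear programming does.

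Conversely, by duality, linear programming reduces in strongly polynomial time to deciding the feasibility of integer systems $By=c$, $y\ge0$. This decision problem is P-hard under logarithmic-space reductions (Dobkin et al., 1979). Given such a system, construct $M$ as in Remark 2, and put

$$D=4K\Lambda,\qquad \mu=\frac1{2\,(d+1)!\,(2D)^{d+1}}.$$

Suppose that $Q(M)=\varnothing$, and consider the linear program

$$\min\{\mu':\ q\ge-\mu'\mathbf 1,\ \ -\mu'\mathbf 1\le Mq-\mathbf 1\le\mu'\mathbf 1\}.$$

Its feasible region is nonempty, contains no line and satisfies $\mu'\ge0$. The optimum is therefore attained at a vertex, and it is positive because $Q(M)$ is empty. After multiplication by $D$, the constraints have integer coefficients of absolute value at most $2D$. By Cramer's rule, the optimum is at least $2\mu$, so the hypothesis in Part 3 of Proposition 7 holds. Together with Part 2, this gives

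$$\{y\ge0:By=c\}\neq\varnothing\iff z^*\notin\mathcal P.$$

The reduction uses a number of arithmetic operations that is polynomial in the dimensions of $B$, on numbers of polynomial length. Apart from the maximum defining $K$, each numerator and denominator is obtained by a bounded number of nested iterated sums and products of integers. These can be computed in logarithmic space (Hesse et al., 2002). Since P is closed under complement, both hardness claims follow.

Finally, $z^*$ satisfies (1)–(4) by Proposition 7. Realize the intervals by Proposition 2, or by Proposition 3 with $\ell=0$. Apply the same change of time to $z^*$, and set the variables of all other pieces at $k$ to zero. The extended point still satisfies (1)–(4), and it belongs to the polytope of $k$ exactly when $z^*\in\mathcal P$. □
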